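# Near-Optimal Localization Grids via Incoherence and Random Thinning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines, up to logarithmic factors, how fine a planar grid can be if every configuration of $K$ sources on it is to be localized stably at one frequency. The sources lie on grid points, and the sensors lie on a circle well outside the grid. Let the grid have $N$ points and mean spacing $\Delta\ge1$, in units of $\lambda/2\pi$, and put $L=\log(N\Delta)$.

We show that if $\Delta\lesssim\sqrt K$, every grid carries $K$ sources whose combined field is exponentially small. Conversely, suppose that $\Delta\gtrsim\sqrt K L^3$ and that a random half of a separated grid, such as the square grid, is deleted. Then, with high probability, $\ell_1$ minimization stably recovers every $K$-source scene on the remaining points from $O(KL^3)$ random sensors. Coherence arguments require $\Delta\gtrsim K^{3/2}$.

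The restricted isometry property has a different threshold. It forces $\Delta\gtrsim K$ on every grid with $N\gtrsim K^2$, and a randomly jittered grid has it once $\Delta\gtrsim K+\sqrt K L^3$. Our main tool applies to all dictionaries: a random half of any $N$ unit vectors with coherence $\mu$ admits uniform $\ell_1$ recovery at sparsity of order $\mu^{-2}/\log^3N$.

**Keywords:** Localization, spatial sparsity, coherence, restricted isometry, resolution limits, sensor networks.

## 1. INTRODUCTION

Sparse localization starts from a grid of candidate positions and asks which of them are active. The accuracy of the answer, the number of sensors and the tolerance to noise all depend on the grid. A finer grid offers more positions, but the fields radiated from them are harder to tell apart.

Cevher, Boufounos, Baraniuk, Gilbert and Strauss [5] build their planar localization method on a factorization, their equation (23). It says that the received energy is nearly the sum of the energies of the individual sources. They argue that it holds for well-separated sources with rapidly decaying autocorrelations.

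Their rigorous guarantee concerns bearings at a single frequency. Its key step, Lemma 1 of [5], averages over a circle of sensors and obtains a coherence that decays like the inverse square root of the separation. Making the coherence $O(1/K)$ then costs a factor $K^2$.

The same decay holds for a planar grid at a single frequency. The method therefore asks for a spacing of order $K^2$, or $K^{3/2}$ if the correlations are summed more carefully. We determine how far these requirements can be lowered. Throughout, the sources lie on the grid, and the sensors lie on a circle whose radius is at least a fixed multiple of the width of the grid. We make no far-field approximation.

| Requirement on all $K$-source scenes | Spacing from coherence | Spacing achieved here | Spacing needed by every grid |
|---|---|---|---|
| Stable recovery | $K^{3/2}$ | $\sqrt K L^3$ (thinned or jittered grid) | $\sqrt K$ |
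| Factorization (restricted isometry) | $K^{3/2}$ | $K+\sqrt K L^3$ (jittered grid) | $K$ (if $N\gtrsim K^2$) |

We prove the two lower bounds in Sect. 4. They hold for any number of sensors, placed anywhere on the circle.

We prove our main tool in Sect. 5. When the atoms of a dictionary are drawn independently, their cancellation is governed by the Euclidean norm of their correlations, in place of the sum. This holds uniformly over sparse vectors, even when the restricted isometry property fails badly.

We construct the grids in Sect. 6. Between the two thresholds there is a polynomially wide range in which convex localization succeeds although no grid satisfies the factorization. Sect. 7 treats general dictionaries.

**Prior Work.** Cumulative coherence is due to Tropp [17]. Fannjiang [8] bounds the coherence of point targets on a lattice, and a recent conditioning bound for data on a circle again sums the moduli of the correlations [9]. Hügel, Rauhut and Strohmer [13] go beyond coherence for a grid parallel to a two-dimensional aperture, where the dictionary is a Fourier system. Here a two-dimensional grid is seen through a one-dimensional aperture, so even infinitely many sensors leave the dictionary far from orthogonal.

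Theorem 1 is a quantitative form of the classical count of degrees of freedom of a radiated field [4, 10]. Özgür, Lévêque and Tse [14] show that clusters of random nodes nearly attain this count, but do not bound the conditioning of every sparse subset. Theorem 2 adapts Knapp's example, and the matching estimate follows Tomas [16].

Tropp [18] shows that a small random subset of an incoherent dictionary is well conditioned, which controls *most* supports. We keep a constant fraction of an arbitrarily redundant dictionary and control *all* sparse supports inside it. We are not aware of an earlier result of this kind.

Our sampling lemma uses the level-set method of Bourgain [3] and Haviv and Regev [12], with a covering bound of the type proved by Zhang [19]. Related selection theorems for bounded orthonormal systems appear in [11, 15]. The new step is the variational argument in Sect. 5. Recovery without restricted isometry is also known for heavy-tailed independent rows [6].

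## 2. INCOHERENCE BACKGROUND

The letters $C$ and $c$ denote positive absolute constants. The constants $C_\epsilon$ and $c_\epsilon$ depend only on $\epsilon\in(0,1)$. Inner products are linear in the first argument, and $K$ is an integer with $1\le K\le N$.

A vector $\theta\in\mathbb C^N$ is *$K$-compressible* if $\|\theta\|_1\le\sqrt K\|\theta\|_2$. Every $K$-sparse vector has this property. We write
$$T_K=\{\theta:\|\theta\|_2\le1,\ \|\theta\|_1\le\sqrt K\}.$$

Stable recovery needs only a lower bound on the measurement matrix, known as a restricted eigenvalue condition [2]. Suppose that
$$\|A\theta\|_2\ge\tfrac12\|\theta\|_2\quad\text{for all $4K$-compressible }\theta. \tag{1}$$
Let $\theta$ be $K$-sparse and $\|y-A\theta\|_2\le\zeta$. Then every solution of
$$\widehat\theta\in\arg\min\{\|\theta'\|_1:\|y-A\theta'\|_2\le\zeta\} \tag{2}$$
satisfies $\|\widehat\theta-\theta\|_2\le4\zeta$. Indeed, at least half of the $\ell_1$ norm of the error lies on the support of $\theta$. The error is therefore $4K$-compressible, and its image has norm at most $2\zeta$.

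Suppose that atoms $j\ne k$ have inner product at most $\mu_{jk}$ in modulus, and set $\mu_{jj}=0$. For $r=1,2$, define
$$\mu_r(K)=\max_j\ \max_{|S|\le K}\Big(\sum_{k\in S}\mu_{jk}^r\Big)^{1/r}.$$
Gershgorin's theorem bounds the restricted isometry constant of unit atoms by $\mu_1(K)$. Our guarantees use $\mu_2(K)$.

## 3. LOCALIZATION ON A PLANAR GRID

### 3.1 Problem set up and notation

We choose units in which the wavelength is $2\pi$. The deployment area is a square of side $W$ centered at the origin. A *grid* is any set of $N\ge4$ points in this square. Its *mean spacing* is $\Delta=W/\sqrt N$. We assume $\Delta\ge1$ and put $L=\log(N\Delta)$.

The sensors lie on the circle $s(\varphi)=\rho u(\varphi)$, where $u(\varphi)=(\cos\varphi,\sin\varphi)$. We assume $\rho\ge C_0W$ for a large absolute constant $C_0$. A source at $x$ produces the spherical Green's function used in [5], which we normalize as
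$$\psi_x(\varphi)=a_x(\varphi)e^{-i|x-s(\varphi)|},\qquad a_x(\varphi)=\frac{\sqrt{\rho^2-|x|^2}}{|x-s(\varphi)|}.$$
Since $a_x^2$ is the Poisson kernel, $\psi_x$ is a unit vector of $L^2(d\varphi/2\pi)$. Also $\frac12\le a_x\le2$.

A scene with complex amplitudes $\theta$ radiates the field $\Psi\theta=\sum_x\theta_x\psi_x$. Sensors at angles $\varphi_1,\dots,\varphi_Q$ record
$$(A\theta)_q=Q^{-1/2}\,\Psi\theta(\varphi_q).$$
*Random sensors* have independent uniform angles, chosen independently of the grid. In this notation, the factorization of [5] reads $\|A\theta\|_2^2\approx\|\theta\|_2^2$.

### 3.2 Phase Differences and Coherence

Put $\Phi_{xy}(\varphi)=|x-s(\varphi)|-|y-s(\varphi)|$. With $X=x/\rho$, we have $|x-s|=\rho d$, where $d=(1-2X\cdot u+|X|^2)^{1/2}$. On the strip $|\operatorname{Im}\varphi|\le2$, the function $d$ is analytic, and $\nabla_Xd=(X-u)/d=-u+O(1/C_0)$. Integrating along the segment from $y$ to $x$ gives, on this strip,
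$$\Phi_{xy}(\varphi)=-(x-y)\cdot u(\varphi)+O(|x-y|/C_0),\qquad a_x(\varphi)=1+O(1/C_0). \tag{3}$$
By Cauchy's estimates, (3) may be differentiated three times on the real axis.

**LEMMA 1.** *The following hold in the deployment area.*

*(a) $|\langle\psi_x,\psi_y\rangle|\le C|x-y|^{-1/2}$.*

*(b) If $B$ is an axis-parallel rectangle with sides at most $D$, then $\|\int_Bg(x)\psi_x\,dx\|^2\le CD\int_B|g|^2dx$.*

*(c) $|\nabla_x\psi_x|\le C$ and $|\partial_\varphi\psi_x|\le CW$.*

PROOF. Fix a smooth partition of unity $\beta_1+\beta_2=1$, with $|\sin\varphi|\ge\frac12$ on the support of $\beta_1$ and $|\cos\varphi|\ge\frac12$ on that of $\beta_2$.

Suppose that $x-y$ is horizontal. By (3), $|\Phi_{xy}'|\ge|x-y|/4$ on the first support. Two integrations by parts give
$$\Big|\int\beta_1^r\,a_xa_y\,e^{i\Phi_{xy}}d\varphi\Big|\le C(1+|x-y|)^{-2},\qquad r=1,2. \tag{4}$$
On the second support, $|\Phi_{xy}''|\ge|x-y|/4$. Van der Corput's lemma bounds the integral with $\beta_2$ by $C|x-y|^{-1/2}$. Rotating the partition handles every direction and proves (a).

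By (4) and the Schur test, $\|\beta_1\int g\psi_x\,dx_1\|^2\le C\int|g|^2dx_1$ on each horizontal segment of $B$. Integrate in $x_2$ and apply Cauchy–Schwarz. The same argument on vertical segments handles $\beta_2$, which proves (b).

Part (c) follows by differentiation, using (3) with $y=0$. $\square$

Call a grid *separated* if its points are at least $\Delta/2$ apart. By packing, the $k$-th nearest neighbor of any point is then at distance at least $c\Delta\sqrt k$. Lemma 1(a) gives
$$\mu_1(K)\le CK^{3/4}\Delta^{-1/2},\qquad \mu_2(K)^2\le C\sqrt K/\Delta. \tag{5}$$
The first bound is the origin of the requirement $\Delta\gtrsim K^{3/2}$.

## 4. THE PRICE OF A FINE GRID: SILENT CLUSTERS AND LOUD BEAMS

A compact cluster of sources can cancel its own field.

**THEOREM 1.** *Let $K\ge2$ and $\Delta\le c\sqrt K$. Every grid carries a $K$-sparse unit vector $\theta$ with*
$$\max_\varphi|\Psi\theta(\varphi)|\le Ce^{-K/4}.$$

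PROOF. Divide the deployment area into $\lfloor\sqrt{N/K}\rfloor^2$ equal squares. One of them contains $K$ grid points, and its diameter $D$ is at most $3\Delta\sqrt K$. Fix one of these points, $y$.

For each of the $K$ points $x$, the function $e^{i|y-s|}\psi_x=a_xe^{-i\Phi_{xy}}$ is bounded by $2e^{CD}$ on the strip, by (3). Its $l$-th Fourier coefficient is thus at most $2e^{CD-|l|}$.

Choose a unit vector $\theta$ on these points so that the coefficients of $e^{i|y-s|}\Psi\theta$ vanish for $|l|<\lfloor K/2\rfloor$. This is possible because there are fewer than $K$ linear conditions. Summing the other coefficients gives $|\Psi\theta|\le C\sqrt K\,e^{CD-K/2}$. For small $c$ we have $CD\le K/8$, and the claim follows. $\square$

An error of size $Ce^{-K/4}$ at each sensor makes this scene identical to the empty one, however many sensors are used.

A long, thin group of sources can instead reinforce its field in one direction. This happens on much coarser grids.

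**THEOREM 2.** *Let $N\ge CK^{4/3}\Delta^{2/3}$. For every grid and every probability measure $\nu$ on the sensor circle, there is a $K$-sparse unit vector $\theta$ with*
$$\int|\Psi\theta|^2d\nu\ge c\,(K/\Delta)^{2/3}.$$

PROOF. Let $D=C_1(K\Delta^2)^{2/3}$ and $\ell=c_1D^{-1/2}$, with $C_1$ large and $c_1$ small. The hypothesis gives $1\le D\le W$. By averaging, some arc $I=[\varphi_0-\ell,\varphi_0+\ell]$ has $\nu(I)\ge\ell/\pi$.

Use polar coordinates centered at $s(\varphi_0)$. Cut the radius into intervals of length $D$ and the angle into intervals of length $\sqrt D/\rho$. At most $CW^2D^{-3/2}\le N/K$ of the resulting cells meet the deployment area. One cell therefore contains $K$ grid points. Fix one of them, $y$.

For each of these points $x$, we have $|x-y|\le3D$, so $|\Phi_{xy}''|\le CD$ by (3). Moreover,
$$\Phi_{xy}'=s'\cdot\Big(\frac{s-x}{|s-x|}-\frac{s-y}{|s-y|}\Big),$$
which has modulus at most $\sqrt D$ at $\varphi_0$. Hence $|\Phi_{xy}(\varphi)-\Phi_{xy}(\varphi_0)|\le c_1+Cc_1^2\le1$ on $I$.

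Take $\theta_x=K^{-1/2}e^{i\Phi_{xy}(\varphi_0)}$. Then $|\Psi\theta|\ge\frac12\cos(1)\sqrt K$ on $I$. The integral is at least $cK\ell$, which is of order $(K/\Delta)^{2/3}$. $\square$

A single source has energy at most 4 under any $\nu$. Thus, when $N\ge CK^2$, the factorization requires $\Delta\ge cK$.

## 5. EXPLOITING INDEPENDENCE

We now consider a general dictionary whose atoms are drawn independently.

Let $\Omega=\Omega_1\sqcup\dots\sqcup\Omega_N$ have at most $M$ elements, where $M\ge4$. Attach a vector $v_\omega$ of a Hilbert space to each $\omega\in\Omega$. Assume that
$$|\langle v_\omega,v_{\omega'}\rangle|\le\mu_{jk}\qquad(\omega\in\Omega_j,\ \omega'\in\Omega_k,\ j\ne k).$$
Draw $\omega_j\in\Omega_j$ independently, each element having positive probability. Put $\widehat P=\sum_j\delta_{\omega_j}$ and $P=\mathbb E\widehat P$.

For $R\in\{P,\widehat P\}$, define
$$\mathcal B(R)=\{g:\|g\|_{L^2(R)}\le1,\ \|g\|_{L^1(R)}\le\sqrt K\}.$$
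We identify $\mathcal B(\widehat P)$ with $T_K$. Let $\sigma$ and $\Gamma$ be nonnegative numbers such that
$$\Big\|\int_{\Omega_j}gv\,dP\Big\|^2\le\sigma\int_{\Omega_j}|g|^2dP\quad\text{for all }j\text{ and }g,$$
$$\Big\|\int_\Omega gv\,dP\Big\|^2\le\Gamma\quad\text{for all }g\in\mathcal B(P).$$
The error in the factorization is
$$E(\theta)=\Big\|\sum_j\theta_jv_{\omega_j}\Big\|^2-\sum_j|\theta_j|^2\|v_{\omega_j}\|^2.$$

**THEOREM 3.** *With probability at least $1-M^{-2}$, every $\theta\in T_K$ satisfies*
$$-(1+\epsilon)\sigma-\eta\ \le\ E(\theta)\ \le\ 2\Gamma+4\sigma+\eta,\qquad \eta=C_\epsilon\,\mu_2(K)\log^{3/2}M.$$

The lower bound does not involve $\Gamma$. This is why it survives the loud beams of Theorem 2.

PROOF. We may assume $\mu_2(K)>0$. Let $H(\omega,\omega')=\langle v_{\omega'},v_\omega\rangle$ when $\omega$ and $\omega'$ lie in different sets $\Omega_j$, and let $H=0$ otherwise. For $R\in\{P,\widehat P\}$, put
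$$H_Rg=\int H(\cdot,\omega')g(\omega')\,dR(\omega'),\qquad [h]_R=\max_{g\in\mathcal B(R)}\operatorname{Re}\langle h,g\rangle_R.$$
Then $E(\theta)=\langle H_{\widehat P}\theta,\theta\rangle_{\widehat P}$. Since $H$ is Hermitian,
$$\langle H_{\widehat P}\theta,g\rangle_P=\langle\theta,H_Pg\rangle_{\widehat P}. \tag{6}$$
We also have
$$\langle H_Pg,g\rangle_P=\Big\|\int_\Omega gv\,dP\Big\|^2-\sum_j\Big\|\int_{\Omega_j}gv\,dP\Big\|^2.$$
Thus $S=H_P+\sigma I$ is positive semidefinite on $L^2(P)$, and $\langle Sg,g\rangle_P\le\Gamma+\sigma$ on $\mathcal B(P)$.

*Step 1: the two dual norms nearly agree.* Let $q=1+1/\log M$. For $\gamma\in\mathbb C^\Omega$, write $\gamma_k$ for its restriction to $\Omega_k$, and define
$$\|\gamma\|^2=\sum_k\|\gamma_k\|_q^2+\frac{\|\gamma\|_q^2}{K},\qquad H\gamma=\sum_{\omega'}H(\cdot,\omega')\gamma(\omega').$$
Each term of $\|\gamma\|^2$ satisfies the convexity inequality (10) of the Appendix, so their sum does too.

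Fix $\omega\in\Omega_j$. The $K$ largest of the numbers $\mu_{jk}$ have Euclidean norm at most $\mu_2(K)$. Each of the others is at most $\mu_2(K)/\sqrt K$. Since $\|\cdot\|_1\le e\|\cdot\|_q$,
$$|H\gamma(\omega)|\le\sum_k\mu_{jk}\|\gamma_k\|_1\le2e\,\mu_2(K)\|\gamma\|.$$
Lemma 3 of the Appendix therefore applies to the functions $h=H\gamma/(2e\mu_2(K))$ with $\|\gamma\|\le1$. We use it with accuracy $\delta=\epsilon/10$.

The dual norm of an intersection of two balls is the infimal convolution of their dual norms. Hence
$$[h]_R=\min_{\tau\ge0}\Big(\|(|h|-\tau)_+\|_{L^2(R)}+\tau\sqrt K\Big).$$
Raising the optimal $\tau$ to at least $K^{-1/2}$ increases this expression by at most 1. Apply Lemma 3 at that value of $\tau$, and rescale. With probability at least $1-M^{-2}$, every $h=H\gamma$ with $\|\gamma\|\le3$ satisfies
$$[h]_{\widehat P}\le(1+\delta)[h]_P+\eta_0,\qquad [h]_P\le(1+\delta)[h]_{\widehat P}+\eta_0, \tag{7}$$
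where $\eta_0=C_\epsilon\mu_2(K)\log^{3/2}M$.

Both measures give each $\Omega_k$ mass 1. So for $g\in\mathcal B(R)$, the vector $\gamma(\omega)=g(\omega)R(\{\omega\})$ has $\|\gamma\|^2\le2$. Thus (7) applies to $H_{\widehat P}\theta$, to $H_Pg$ and to their sum, for all $\theta\in T_K$ and $g\in\mathcal B(P)$. The rest of the proof is deterministic.

*Step 2: the lower bound.* Let $\theta$ minimize $E$ on $T_K$, with value $-\Lambda\le0$, and put $h=-H_{\widehat P}\theta$. First-order optimality on the convex set $T_K$ gives
$$[h]_{\widehat P}=\langle h,\theta\rangle_{\widehat P}=\Lambda.$$

Next let $g$ maximize $\operatorname{Re}\langle h,g\rangle_P-\frac12\langle Sg,g\rangle_P$ on $\mathcal B(P)$, and put $b=\operatorname{Re}\langle h,g\rangle_P$. First-order optimality and the positivity of $S$ give
$$[h-Sg]_P=\operatorname{Re}\langle h-Sg,g\rangle_P\le b.$$
Since $[g]_P\le1$, it follows that $[h-H_Pg]_P\le b+\sigma$.

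On the other hand, testing against $\theta$ and using (6) gives
$$[h-H_Pg]_{\widehat P}\ge\Lambda-\operatorname{Re}\langle H_Pg,\theta\rangle_{\widehat P}=\Lambda+b.$$
The first inequality of (7) now yields $\Lambda+b\le(1+\delta)(b+\sigma)+\eta_0$. The second yields $b\le[h]_P\le(1+\delta)\Lambda+\eta_0$. Together they give
$$(1-2\delta)\Lambda\le(1+\delta)\sigma+2\eta_0,$$
which proves the lower bound.

*Step 3: the upper bound.* For $g,g'\in\mathcal B(P)$, Cauchy–Schwarz for the form $S$ gives $|\langle H_Pg,g'\rangle_P|\le\Gamma+2\sigma$. Hence $[H_Pg]_P\le\Gamma+2\sigma$. By (6) and (7), every $\theta\in T_K$ satisfies
$$[H_{\widehat P}\theta]_P\le\max_{g\in\mathcal B(P)}[H_Pg]_{\widehat P}\le(1+\delta)(\Gamma+2\sigma)+\eta_0.$$
Finally $E(\theta)\le[H_{\widehat P}\theta]_{\widehat P}$, and one more use of (7) completes the proof. $\square$

## 6. NEAR-OPTIMAL GRIDS

In this section the sensors are random, and
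$$\Delta\ge C_\epsilon\sqrt K\,L^3,\qquad Q\ge C_\epsilon KL^3. \tag{8}$$
In the proofs, earlier results are applied with a small constant multiple of $\epsilon$.

### 6.1 Thinning for Stability

**THEOREM 4.** *Assume (8). Take any separated grid, and keep each point independently with probability $p\in(0,1)$. With probability at least $1-1/N$, every $K$-compressible $\theta$ supported on the kept points satisfies*
$$\|A\theta\|_2^2\ge(1-p-\epsilon)\|\theta\|_2^2.$$

PROOF. Let each $\Omega_j$ have two elements. One carries the vector $\psi_{x_j}$ and has probability $p$. The other carries the zero vector. If $g$ takes the value $z$ at the first element, then
$$\Big\|\int_{\Omega_j}gv\,dP\Big\|^2=p^2|z|^2\le p\int_{\Omega_j}|g|^2dP.$$
So Theorem 3 applies with $\sigma=p$ and $M=2N$. By (5) and (8), $\eta$ is a small multiple of $\epsilon$.

For a unit vector $\theta\in T_K$ on the kept points, we get $\|\Psi\theta\|^2=1+E(\theta)\ge1-p-\epsilon/2$. Corollary 3 of the Appendix transfers this bound to $A$. $\square$

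Take $p=\frac12$, $\epsilon=\frac14$ and order $\min(4K,N)$. This gives condition (1), and hence the following.

**COROLLARY 1.** *Let $\Delta\ge C\sqrt KL^3$ and $Q\ge CKL^3$. Keep each point of a separated grid independently with probability $\frac12$. With probability at least $1-1/N$, the program (2), run on the kept points, recovers every $K$-source scene on them with error at most $4\zeta$.*

Theorem 1 applies to the thinned grid as well, so the spacing is optimal up to the factor $L^3$. So is the number of sensors, since fewer than $K$ sensors miss some $K$-source scene entirely. With different constants, deleting one percent of the points is enough.

### 6.2 Jittering for Isometry

Let $N$ be a perfect square, and divide the deployment area into $N$ cells of side $\Delta$. The *jittered grid* has one point in each cell, drawn independently and uniformly from the central square of side $\Delta/2$.

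**THEOREM 5.** *Assume (8). With probability at least $1-1/N$, every $K$-compressible unit vector $\theta$ on the jittered grid satisfies*
$$1-\epsilon\le\|A\theta\|_2^2\le1+\epsilon+C(K/\Delta)^{2/3}.$$

PROOF. Index the cells by points of $\mathbb Z^2$. Points drawn in cells $j\ne k$ are at least $\Delta|j-k|_\infty/2$ apart. We may therefore take $\mu_{jk}=C(\Delta|j-k|_\infty)^{-1/2}$, and (5) holds.

We first bound $\sigma$ and $\Gamma$ for the continuous distribution, where $P$ has density $4/\Delta^2$ on the central squares. For a block $B$ of at most $m\times m$ cells, Lemma 1(b) gives
$$\Big\|\int_Bg\psi\,dP\Big\|^2\le\frac{Cm}{\Delta}\int_B|g|^2dP. \tag{9}$$
The case $m=1$ allows $\sigma=C/\Delta$.

Now consider the $m^2$ translates of the partition of $\mathbb Z^2$ into $m\times m$ blocks. Let $\chi_{jk}$ be the fraction of them in which $j$ and $k$ share a block. Then $1-\chi_{jk}\le\min(1,2|j-k|_\infty/m)$, so
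$$(1-\chi_{jk})\mu_{jk}\le C(\Delta m)^{-1/2}.$$

Let $g\in\mathcal B(P)$. Expand $\|\int g\psi\,dP\|^2$ as a double integral, and split it with the weights $\chi$ and $1-\chi$. The first part is an average of sums over blocks, so (9) bounds it by $Cm/\Delta$. The second is at most $CK(\Delta m)^{-1/2}$. The choice $m=\lceil K^{2/3}\Delta^{1/3}\rceil$ allows $\Gamma=C(K/\Delta)^{2/3}$.

To obtain finite sets $\Omega_j$, cut each central square into equal squares of diameter at most $1/(N\Delta)$, and round each point to the center of its square. This can be done with $\log M\le CL$. By Lemma 1(c), rounding increases $\sqrt\sigma$ and $\sqrt\Gamma$ by at most $C/\Delta$. It changes $\|\Psi\theta\|$ by at most $C/\Delta$ on $T_K$.

Theorem 3 and (8) now give the stated bounds for $\|\Psi\theta\|^2$. Corollary 3 transfers them to $A$. $\square$

The term $(K/\Delta)^{2/3}$ matches Theorem 2 with no logarithmic loss. In particular, when $N\ge CK^2$ and $K\ge L^6$, the smallest spacing that permits the factorization at a fixed accuracy is $\Theta(K)$.

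## 7. SPECIAL CASE: UNIFORMLY INCOHERENT DICTIONARIES

If all correlations are at most $\mu$, then $\mu_2(K)\le\mu\sqrt K$. Applying Theorem 3 as in the proof of Theorem 4 gives a statement with no geometry in it.

**COROLLARY 2.** *Let $v_1,\dots,v_N$ be unit vectors with coherence $\mu$, where $N\ge2$. Keep each one independently with probability $p\in(0,1)$, and let $K\le c_\epsilon\mu^{-2}/\log^3N$. With probability at least $1-N^{-2}$, every $K$-compressible $\theta$ supported on the kept vectors satisfies*
$$\Big\|\sum_j\theta_jv_j\Big\|^2\ge(1-p-\epsilon)\|\theta\|_2^2.$$

Three examples show that little can be improved.

- **Thinning is necessary.** Spikes and sines in square dimension contain $2/\mu$ linearly dependent vectors [7].
- **The order $\mu^{-2}$ is optimal.** For an odd prime $m$, the $m^2$ quadratic chirps in $\mathbb C^m$ have $\mu=m^{-1/2}$. Any $m+1$ of them are dependent.
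- **The constant $1-p$ is optimal.** The vertices of a regular simplex have $\mu=1/(N-1)$, so $K=N$ is allowed for large $N$. If $k$ vertices are kept, the constant unit vector on them has energy $1-(k-1)/(N-1)$. This tends to $1-p$ in probability.

## 8. CONCLUSIONS

Single-frequency localization from a surrounding circle has two thresholds. Stable recovery of all $K$-source scenes becomes possible at a spacing of about $\sqrt K$ wavelengths. The factorization of the received energy needs about $K$ wavelengths on a large grid. Random thinning reaches the first threshold up to logarithms, and random jitter also reaches the second.

Our positive results require the sources to sit on grid points, so they describe a known list of candidate sites. They do not treat off-grid sources. Theorem 1 shows that refining the grid cannot remove this restriction in the worst case. We do not know whether the factor $L^3$ can be removed, or whether the square grid attains either threshold without any randomness.

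## Appendix: Uniform Sampling Estimates

This appendix proves the sampling estimates used in Sects. 5 and 6.

Let $M\ge4$. Consider a norm on a finite-dimensional complex space that satisfies
$$\Big\|\frac{a+b}2\Big\|^2+\frac1{\log M}\Big\|\frac{a-b}2\Big\|^2\le\frac{\|a\|^2+\|b\|^2}2. \tag{10}$$
By [1], the $\ell_q$ norm satisfies this inequality with $q-1$ in place of $1/\log M$, for $1<q\le2$. So (10) holds for $q=1+1/\log M$. For this $q$, Hölder's inequality gives $\|\cdot\|_q\le\|\cdot\|_1\le e\|\cdot\|_q$ in dimension at most $M$.

Let $\Omega$ have at most $M$ elements. Let $\gamma\mapsto h_\gamma$ be a linear map into the functions on $\Omega$, with $\|h_\gamma\|_\infty\le\|\gamma\|$. Put $\mathcal F=\{h_\gamma:\|\gamma\|\le1\}$.

**LEMMA 2.** *For $0<r\le1$, the class $\mathcal F$ has an $r$-net in the uniform norm with at most $\exp(Cr^{-2}\log^2M)$ elements.*

PROOF. Fix $\gamma^*$ with $\|\gamma^*\|\le1$. We build decreasing closed convex sets $\mathcal C_t$ that contain $\gamma^*$, starting from the whole space. Let $\gamma^t$ be the unique point of least norm in $\mathcal C_t$. Stop if $\|h_{\gamma^*}-h_{\gamma^t}\|_\infty\le r$.

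Otherwise there are $\omega\in\Omega$ and $z\in\{\pm1,\pm i\}$ such that $\gamma=\gamma^*$ satisfies
$$\operatorname{Re}\,z\big(h_\gamma(\omega)-h_{\gamma^t}(\omega)\big)\ge r/2.$$
Add this constraint to obtain $\mathcal C_{t+1}$. Then $\|\gamma^{t+1}-\gamma^t\|\ge r/2$. The midpoint of these two points lies in $\mathcal C_t$, so (10) gives
$$\|\gamma^{t+1}\|^2\ge\|\gamma^t\|^2+\frac{r^2}{8\log M}.$$

All these norms are at most 1, so the process stops within $8r^{-2}\log M$ steps. Its last point is determined by the list of pairs $(\omega,z)$, and each pair has at most $4M$ possible values. $\square$

**LEMMA 3.** *Let $\widehat P$ be the sum of the point masses at finitely many independent random points of $\Omega$, and let $P=\mathbb E\widehat P$. With probability at least $1-M^{-2}$, for all $h\in\mathcal F$ and $\tau\ge1/M$,*
$$\big\|(|h|-(1+\epsilon)\tau)_+\big\|_{L^2(\widehat P)}\le(1+\epsilon)\big\|(|h|-\tau)_+\big\|_{L^2(P)}+C_\epsilon\log^{3/2}M,$$
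*and the same holds with $P$ and $\widehat P$ exchanged.*

PROOF. Put $\beta=1+\epsilon/2$ and $\alpha=\beta^{1/3}$. For $l\ge1$, let $t_l=\alpha^{-l}$ and $r_l=(1-1/\alpha)t_l$. Let $\mathcal U_l$ be the family of sets $\{|\tilde h|>t_l\}$, where $\tilde h$ ranges over the $r_l$-net of Lemma 2.

For a fixed set $U$, the variable $\widehat P(U)$ is a sum of independent indicators. By Bernstein's inequality, with probability at least $1-2e^{-w}$,
$$|\widehat P(U)-P(U)|\le\sqrt{2wP(U)}+w\le\tfrac\epsilon4P(U)+3w/\epsilon.$$
In that case each of $\widehat P(U)$ and $P(U)$ is at most $\beta$ times the other, plus $4w/\epsilon$.

Apply this to all $U\in\mathcal U_l$, with $w=C'r_l^{-2}\log^2M$ and $C'$ large. Since $r_l^{-2}\ge l$, the total failure probability over all $l$ is at most $M^{-2}$.

Let $h\in\mathcal F$ and $0<t<1/\beta$. Choose $l$ with $\alpha t\le t_l<\alpha^2t$. A net point within $r_l$ of $h$ gives a set $U\in\mathcal U_l$ with
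$$\{|h|>\beta t\}\subseteq U\subseteq\{|h|>t\}.$$
Since $r_l\ge c\epsilon t$, we obtain
$$\widehat P(|h|>\beta t)\le\beta P(|h|>t)+C_\epsilon t^{-2}\log^2M.$$
This also holds for $t\ge1/\beta$, where the left side vanishes.

We may assume $\tau<1$. Multiply by $2\beta^2(t-\tau)$ and integrate over $\tau\le t\le1$. This gives
$$\|(|h|-\beta\tau)_+\|^2_{L^2(\widehat P)}\le\beta^3\|(|h|-\tau)_+\|^2_{L^2(P)}+C_\epsilon\log^2M\,\log(1/\tau).$$
Since $\beta^3\le(1+\epsilon)^2$, the claim follows. The argument is symmetric in $P$ and $\widehat P$. $\square$

**COROLLARY 3.** *Fix a grid, and take $Q\ge C_\epsilon KL^3$ random sensors. With probability at least $1-N^{-2}$, for all $\theta\in T_K$, each of $\|A\theta\|_2$ and $\|\Psi\theta\|$ is at most $1+\epsilon$ times the other, plus $\epsilon$.*

PROOF. Round each angle to the nearest of $M=\lceil NW/\epsilon\rceil$ equally spaced angles. By Lemma 1(c), this changes $\Psi\theta$ by at most $C\epsilon$ pointwise. Also $\log M\le C_\epsilon L$.

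Apply Lemma 3 to the rounded sensors, with the norm $\|\gamma\|_q$, the map $h_\gamma=\Psi\gamma/(2e)$ and $\tau=\epsilon/\sqrt K$. Both measures have total mass $Q$. For $h=h_{\theta/\sqrt K}$, we get
$$\|h\|_{L^2(\widehat P)}\le(1+\epsilon)\|h\|_{L^2(P)}+2\tau\sqrt Q+C_\epsilon L^{3/2},$$
and the same with the measures exchanged.

Multiply by $2e\sqrt{K/Q}$. The total additive error is at most $C\epsilon+C_\epsilon\sqrt{KL^3/Q}$. Replacing $\epsilon$ by a small multiple of itself completes the proof. $\square$
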